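\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{memo}{Memo}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\Pe}{\mathcal{P}_{e}(\R^d)}
\newcommand{\Pb}{\mathcal{P}_{0}(\mathbb{B})}
\newcommand{\Gr}{\mathrm{Gr}_k}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Lie}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}

\title{A Cram\'er--Wold theorem for incomparable spaces}
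\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{flushright}\small
\emph{To them, I said, the truth would be literally nothing but the shadows of the images.}\\
-- Plato, \emph{The Republic}
\end{flushright}

\begin{center}\textbf{Summary of the contributions}\end{center}
{\small
Vayer suggested slicing two measures separately and matching their slices by optimal transport, in the hope of obtaining a metric up to isomorphism. This raises a basic question: does the law of a random $k$-dimensional marginal, taken along unobserved directions, determine a measure on $\R^d$ up to isometry? We study it in arbitrary dimension.
\begin{itemize}
\item Let $\mu$ have an exponential moment, and let $c$ be the dimension of the set of directions that share a typical 1D marginal. If $k\ge c+2$, the slices of $\mu$ and those of any non-isomorphic measure with an exponential moment have mutually singular laws. No genericity is assumed, and $c+2$ is optimal for every $d$ and every $c\le d-2$ (Theorem \ref{th:main}, Proposition \ref{pr:sharp}).
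\item No fixed slice dimension gives a metric. For $d\ge 4k+2$ we exhibit two non-isomorphic mixtures of Gaussians, or of solid ellipsoids, whose $k$-dimensional slices have exactly the same law (Theorem \ref{th:lower}). The slice dimension needed for all measures is therefore of order $d$.
\item Lines suffice for all point clouds and for a dense open set of measures on the ball. On this set, one linear transport problem between directions solves the non-convex alignment problem of sliced Wasserstein, up to a factor that depends only on the reference measure (Theorem \ref{th:lines}).
\end{itemize}}

\section{Introduction}

The Gromov--Wasserstein distance ($GW$) compares probability measures up to isomorphism \cite{memoli}, at the price of a non-convex quadratic program. The Sliced Wasserstein distance ($SW$) only requires sorting, and it is a metric because a measure is determined by its 1D marginals \cite{cw}. However, it uses the same directions for both measures, so it depends on how they are placed. Sliced Gromov--Wasserstein \cite{sgw,thesis} was designed to combine the advantages of the two. Its 1D formula turned out not to hold in general \cite{bhs}, and a version for inner products was developed in \cite{grg}. In both versions, as in \cite{laizhao}, invariance is obtained through a non-convex minimization over a Stiefel manifold. Other proposals avoid this step by slicing along data-dependent bases \cite{riswie}, or by slicing a lower bound of $GW$, which gives a pseudo-metric \cite{pb}.

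In the conclusion of his thesis, Vayer suggests another route, close to CO-Optimal Transport \cite[Section 7.2]{thesis}. Each measure is sliced in its own space, and the two families of slices are matched by linear optimal transport. He remarks that the result could be a metric with respect to isomorphisms. Invariance and the triangle inequality are immediate. What is missing is a Cram\'er--Wold theorem in which the directions have been forgotten.

\begin{prob}\label{prob}
For which measures $\mu$ on $\R^d$, and for which $k$, does the law of a random $k$-dimensional slice determine $\mu$ up to isomorphism?
\end{prob}

\paragraph{Projections in unknown directions.} In dimensions two and three this is the uniqueness problem of tomography with unknown views, which underlies cryo-electron microscopy. For objects satisfying genericity or asymmetry conditions, the directions can be recovered from moments when $(d,k)=(2,1)$ \cite{gon2,bb}, and from moments or common lines when $(d,k)=(3,2)$ \cite{gon1,vanheel,lamberg}. Panaretos \cite{pan} formulated the three-dimensional problem in terms of the law of a random projection, and studied radial mixtures through the Gram matrix of their centers. We return to his identifiability statement in Remark \ref{rk:pan}. The common lines argument suggests that planar slices should suffice in any dimension. We show that this is true when a typical 1D marginal occurs in finitely many directions, and that otherwise it can fail even for slices of dimension proportional to $d$.

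\paragraph{Contributions.} Section \ref{sec:def} defines the distance and an integer attached to a measure, its defect. Section \ref{sec:k} shows that the defect governs Problem \ref{prob}, and gives the counterexamples. To our knowledge, neither a threshold valid in arbitrary dimension nor an obstruction that grows with the dimension was known. Section \ref{sec:lines} treats lines, the case of computational interest. The longer proofs are in Section \ref{sec:proofs}.

\section{Matching the slices of two measures}\label{sec:def}

Throughout, $d\ge2$ and all measures are centered probability measures. Measures on spaces of different dimensions are padded with zeros. Everything below is invariant under an orthogonal transformation of either measure, so the choice of padding plays no role. We call $\mu$ and $\nu$ \emph{isomorphic} if $\nu=Q\#\mu$ for some $Q\in\mathcal O(d)$. For centered measures and Euclidean distances, this is equivalent to $GW(\mu,\nu)=0$.

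Let $\mathbb V_k(\R^d)=\{U\in\R^{d\times k}\mid U^TU=I\}$, let $\lambda$ be its uniform probability measure, and let $P_U(x)=U^Tx$.

\begin{definition}[Co-Sliced Wasserstein]
For $1\le k\le d$, let $\Sl_k(\mu)$ be the law of the random measure $P_U\#\mu$, where $U\sim\lambda$. We set
\[
CSW_k(\mu,\nu)=\min_{\pi\in\Pi(\lambda,\lambda)}\int W_1(P_U\#\mu,P_V\#\nu)\,\mathrm d\pi(U,V).
\]
\end{definition}

By the gluing lemma, $CSW_k(\mu,\nu)$ is the $1$-Wasserstein distance between $\Sl_k(\mu)$ and $\Sl_k(\nu)$ for the ground metric $W_1$. It is thus a pseudo-distance, and it vanishes if and only if $\Sl_k(\mu)=\Sl_k(\nu)$. It is nondecreasing in $k$, and $CSW_d$ vanishes only on isomorphic pairs. Vayer's suggestion is the case $k=1$.

Let $\Pe$ be the set of centered measures with $\int e^{a\|x\|}\mathrm d\mu<\infty$ for some $a>0$. Such a measure is determined by its \emph{moment forms}
\[
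m_j^\mu(\theta)=\int\langle x,\theta\rangle^j\,\mathrm d\mu(x),\qquad j\ge2 .
\]

\begin{definition}[Defect]
The defect of $\mu\in\Pe$ is
\[
c(\mu)=d-\max_{\theta\in\R^d}\dim\operatorname{span}\{\theta,\nabla m_2^\mu(\theta),\nabla m_3^\mu(\theta),\dots\}.
\]
\end{definition}

To interpret this number, consider the polynomial map
\begin{equation}\label{eq:F}
F_\mu=(\|\cdot\|^2,m_2^\mu,\dots,m_J^\mu):\R^d\to\R^J.
\end{equation}
By Hilbert's basis theorem, finitely many of the polynomials $m_j^\mu(\theta)-m_j^\mu(\phi)$ generate the same ideal as all of them. So for large $J$, two unit vectors have the same image under $F_\mu$ exactly when they give the same marginal, and the maximal rank of $DF_\mu$ is $d-c(\mu)$. By the constant rank theorem, for almost every $\theta\in\mathbb S^{d-1}$ the set
\[
\{\phi\in\mathbb S^{d-1}\mid P_\phi\#\mu=P_\theta\#\mu\}
\]
is a manifold of dimension $c(\mu)$ near $\theta$. For instance, a non-isotropic Gaussian has defect $d-2$.

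\begin{Example}[Point clouds, meshes and voxel images]\label{ex:poly}
If the convex hull of the support of $\mu$ is a $d$-dimensional polytope, then $c(\mu)=0$, whatever its symmetries. Indeed, let $a$ be a vertex. For $\theta$ in its open normal cone, $\langle a,\theta\rangle$ is the maximum of the support of $P_\theta\#\mu$, so it is constant along the fibers of $F_\mu$. Hence $a$ lies in the row space of $DF_\mu(\theta)$ on an open set of points of maximal rank. This condition is the vanishing of some minors, so it holds at all points of maximal rank. Since the vertices span $\R^d$, that rank is $d$.
\end{Example}

\section{How large must the slices be?}\label{sec:k}

\subsection{A Cram\'er--Wold theorem without directions}

\begin{theo}[Rigidity of unlabeled slices]\label{th:main}
Let $\mu,\nu\in\Pe$ and $c(\mu)+2\le k\le d$. Then either $\mu$ and $\nu$ are isomorphic, or $\Sl_k(\mu)$ and $\Sl_k(\nu)$ are mutually singular. In particular,
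\[
CSW_k(\mu,\nu)=0\iff GW(\mu,\nu)=0 .
\]
\end{theo}

The proof is in Section \ref{pf:main}. The threshold does not involve the ambient dimension or the defect of $\nu$. Mutual singularity also persists if the two measures are sliced according to different and unknown absolutely continuous laws on $\mathbb V_k(\R^d)$.

\begin{corr}
In every dimension, $CSW_k$ is a distance on the isomorphism classes of measures of $\Pe$ with defect at most $k-2$. In particular, $CSW_2$ is a distance on the classes of Example \ref{ex:poly}.
\end{corr}

\begin{prop}[The threshold is optimal]\label{pr:sharp}
For every $0\le c\le d-2$ there are non-isomorphic $\mu,\nu\in\Pe$ of defect $c$ such that $\Sl_{c+1}(\mu)$ and $\Sl_{c+1}(\nu)$ are not mutually singular.
\end{prop}

\begin{proof}
Let $\mu_0$ be a centered measure whose finite support spans $\R^{d-c-2}$. Let $\Sigma$ be positive definite of size $c+2$ with simple spectrum, and put $\mu_\Sigma=\mu_0\otimes\mathcal N(0,\Sigma)$. Its marginal in the direction $(u,w)$ is the Gaussian mixture $(P_u\#\mu_0)*\mathcal N(0,w^T\Sigma w)$. This mixture determines $w^T\Sigma w$, and it determines $u$ up to finitely many choices. Once $u$ is fixed, the only constraints on $w$ are the values of $\|w\|^2$ and $w^T\Sigma w$. Hence the defect is $c$.

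A uniform $U\in\mathbb V_{c+1}(\R^d)$ has blocks $U_0$ and $V(I-U_0^TU_0)^{1/2}$, where $V$ is uniform in $\mathbb V_{c+1}(\R^{c+2})$ and independent of $U_0$. The slice of $\mu_\Sigma$ is a fixed function of $(U_0,V^T\Sigma V)$. By the converse of Cauchy's interlacing theorem, the image of $V\mapsto V^T\Sigma V$ contains all symmetric matrices whose spectrum interlaces that of $\Sigma$. It has nonempty interior, so by Sard's theorem the map is a submersion at some point. For $\Sigma'$ close to $\Sigma$, the laws of $V^T\Sigma V$ and $V^T\Sigma'V$ therefore both dominate a positive multiple of Lebesgue measure on a common open set. Take $\mu=\mu_\Sigma$ and $\nu=\mu_{\Sigma'}$ with $\tr\Sigma'\ne\tr\Sigma$.
\end{proof}

\begin{Remark}\label{rk:pan}
For $c=d-2$ the same proof applies to uniform measures on two nearby solid ellipsoids. The mutual singularity stated in \cite[Theorem 3.1]{pan}, for all bounded densities on a ball of $\R^3$, therefore needs an extra hypothesis. By Theorem \ref{th:main}, $c(\mu)=0$ is sufficient.
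\end{Remark}

\subsection{Distinct measures with identically distributed slices}

In Proposition \ref{pr:sharp} the two laws merely overlap. We now make them equal. Fix $k\ge1$, $m=k+1$ and $d\ge4k+2=2(2m-1)$. For $j\in\mathbb Z/2m\mathbb Z$ define the $d\times d$ matrix
\[
\Sigma_j=2I_d+\Big(\bigoplus_{l=1}^{2m-1}\cos\frac{\pi(l-j)}{m}\,I_2\Big)\oplus0_{d-4k-2}.
\]
Note that the block $l=0$ is missing.

\begin{theo}[Slices of dimension proportional to $d$ are necessary]\label{th:lower}
Let $\rho\in\Pe$ be rotation invariant, with $\rho\neq\delta_0$. The measures
\[
\mu=\frac1m\sum_{j\text{ even}}\Sigma_j^{1/2}\#\rho,\qquad \nu=\frac1m\sum_{j\text{ odd}}\Sigma_j^{1/2}\#\rho
\]
are not isomorphic, and $CSW_k(\mu,\nu)=0$. Consequently, the least integer $\kappa(d)$ for which $CSW_{\kappa(d)}$ is a distance on isomorphism classes of compactly supported measures on $\R^d$ satisfies
\[
\frac{d-2}{4}<\kappa(d)\le d .
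\]
\end{theo}

\begin{proof}
Let $G$ be a $d\times k$ standard Gaussian matrix and $S=G^TG$, so that $U=GS^{-1/2}$ has law $\lambda$. Let $G_1,\dots,G_{2m-1}$ be the first $2\times k$ blocks of $G$, and set
\[
\omega=e^{\mathrm i\pi/m},\qquad Z=\sum_{l=1}^{2m-1}\omega^lG_l^TG_l .
\]
The slice $P_U\#(\Sigma_j^{1/2}\#\rho)$ depends only on
\[
U^T\Sigma_jU=2I+S^{-1/2}\re(\omega^{-j}Z)S^{-1/2}.
\]
Summing over even $j$ gives a map $\Psi$ such that $\Psi(S,\omega^sZ)$ equals $P_U\#\mu$ when $s$ is even and $P_U\#\nu$ when $s$ is odd. Let $\gamma_s$ be the law of $(S,\omega^sZ)$. To obtain $\Sl_k(\mu)=\Sl_k(\nu)$, it suffices to prove
\begin{equation}\label{eq:alt}
\sum_{s=0}^{2m-1}(-1)^s\gamma_s=0 .
\end{equation}

Let $B$ be real symmetric and $A$ complex symmetric, both small and of size $k$. Put $D(s)=\det\big(I-B-\re(\omega^sA)\big)$. By independence of the rows of $G$,
\[
\mathbb E\exp\tfrac12\tr\big(BS+\re(\omega^sAZ)\big)
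=\frac{\det(I-B)^{-(d-4k-2)/2}}{\prod_{l=1}^{2m-1}D(l+s)}
=\frac{\det(I-B)^{-(d-4k-2)/2}}{\prod_{l=0}^{2m-1}D(l)}\;D(s).
\]
Only the last factor depends on $s$. It is a linear combination of the $\omega^{rs}$ with $|r|\le k<m$. Since $(-1)^s=\omega^{ms}$, we get $\sum_s(-1)^sD(s)=0$. The even and odd parts of \eqref{eq:alt} thus have the same finite moment generating function near the origin, which proves \eqref{eq:alt}.

Finally, $m^\mu_{2r}(\theta)=b_r\sum_{j\text{ even}}(\theta^T\Sigma_j\theta)^r$ with $b_r>0$, and the same formula with odd $j$ holds for $\nu$. Suppose that $\nu=Q\#\mu$. Power sums determine a multiset, so $\prod_{j\text{ odd}}\theta^T(Q\Sigma_0Q^T-\Sigma_j)\theta$ vanishes identically. Hence $Q\Sigma_0Q^T=\Sigma_j$ for some odd $j$. This contradicts $\tr\Sigma_j=2d-2\cos(\pi j/m)$.
\end{proof}

\begin{Example}[Lines fail in every dimension $d\ge2$]
Write $z=\xi_1+\mathrm i\xi_2$, $p_1(\xi)=\re z^4$ and $p_2(\xi)=|z|^2\re z^2$. Let $\rho_0,\rho_1$ be smooth, radial, compactly supported densities, with $\rho_0>0$ on the support of $\rho_1$. For small $\varepsilon>0$, the functions $\rho_0+\varepsilon p_i(\partial)\rho_1$ are centered densities with Fourier transforms $\hat\rho_0+\varepsilon p_i\hat\rho_1$. Their marginals in the direction $\theta$ are the same function of $p_1(\theta)$ and of $p_2(\theta)$ respectively, and these two variables have the same law on the sphere. The measures are not isomorphic, since $p_1$ is harmonic and $p_2$ is not.
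\end{Example}

The next result, proved in Section \ref{pf:tails}, shows that some control of the tails is needed. It also shows that a stability estimate cannot be uniform over all measures.

\begin{prop}[Tails and uniform stability]\label{pr:tails}
Let $d\ge3$ and $k<d$.
\begin{enumerate}[(i)]
\item There are non-isomorphic Schwartz densities with $CSW_k(\mu,\nu)=0$.
\item There are no $C,\alpha>0$ such that $\min_{Q\in\mathcal O(d)}W_1(\mu,Q\#\nu)\le C\,CSW_k(\mu,\nu)^\alpha$ for all measures on the unit ball.
\end{enumerate}
\end{prop}

\section{The case of lines}\label{sec:lines}

Despite these obstructions, Vayer's expectation is correct for discrete measures.

\begin{prop}[Point clouds]\label{pr:clouds}
If $\mu$ has finite support and $\Sl_1(\mu)=\Sl_1(\nu)$, then $\mu$ and $\nu$ are isomorphic.
\end{prop}

\begin{proof}
The marginals of $\nu$ along some basis have finite support, so $\nu$ has finite support. Almost every projection is injective on both supports. We may therefore write $\mu=\sum_{i=1}^na_i\delta_{x_i}$ and $\nu=\sum_{i=1}^na_i\delta_{y_i}$ with the same weights. Let $X,Y$ be the matrices with rows $x_i,y_i$, and let $\mathfrak S$ be the group of permutation matrices that fix $(a_i)_i$. Almost surely, $P_\theta\#\mu$ determines the orbit $\mathfrak SX\theta$. So $\sigma X\theta$ and $\sigma Y\theta$ have the same law when $\sigma$ is uniform in $\mathfrak S$. Multiplying by an independent $\chi_d$ variable gives
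\[
\sum_{\sigma\in\mathfrak S}\mathcal N(0,\sigma XX^T\sigma^T)=\sum_{\sigma\in\mathfrak S}\mathcal N(0,\sigma YY^T\sigma^T).
\]
Distinct centered Gaussians are linearly independent, as one sees by restricting their characteristic functions to a generic line. Hence $YY^T=\sigma XX^T\sigma^T$ for some $\sigma$, and $Y=\sigma XQ$ for some $Q\in\mathcal O(d)$.
\end{proof}

We now compare $CSW_1$ with the rotation invariant distance of \cite{laizhao} and \cite[Section 4.1]{thesis}:
\[
RISW(\mu,\nu)=\min_{Q\in\mathcal O(d)}SW_1(\mu,Q\#\nu),\qquad SW_1(\mu,Q\#\nu)=\int W_1(P_{Q\phi}\#\mu,P_\phi\#\nu)\,\mathrm d\lambda(\phi).
\]
This is the problem defining $CSW_1$, restricted to couplings induced by orthogonal maps. So $CSW_1$ is a convex relaxation of $RISW$. Let $\Pb$ be the set of centered measures on the closed unit ball.

\begin{definition}[Regular measure]
A measure $\mu\in\Pb$ is \emph{regular} if, for some odd $N\ge3$, the products $m_{j_1}^\mu\cdots m_{j_s}^\mu$ with $j_1+\dots+j_s=N$ span all homogeneous polynomials of degree $N$.
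\end{definition}

\begin{theo}[The relaxation loses a constant factor]\label{th:lines}
Regular measures form a dense open subset of $\Pb$ for weak convergence. For each regular $\mu$ there is a constant $C_\mu$ with the following property. Let $\nu\in\Pb$ and $\pi\in\Pi(\lambda,\lambda)$, and let $Q$ be an orthogonal polar factor of $\int\theta\phi^T\mathrm d\pi(\theta,\phi)$. Then
\[
SW_1(\mu,Q\#\nu)\le C_\mu\int W_1(P_\theta\#\mu,P_\phi\#\nu)\,\mathrm d\pi(\theta,\phi).
\]
In particular, $CSW_1(\mu,\nu)\le RISW(\mu,\nu)\le C_\mu\,CSW_1(\mu,\nu)$ for all $\nu\in\Pb$.
\end{theo}

The proof is in Section \ref{pf:lines}. On the unit ball one has $W_1\le C_d\,SW_1^{1/(d+1)}$ \cite[Theorem 5.1.5]{bonnotte}, and $GW_1\le2W_1$ by the triangle inequality. So for regular $\mu$ we also obtain
\[
GW_1(\mu,\nu)\le C'_\mu\,CSW_1(\mu,\nu)^{1/(d+1)} .
\]

\paragraph{Computational aspects.} Divide the sphere into $L=O_d(\varepsilon^{1-d})$ cells of equal area and diameter at most $\varepsilon$, and choose one direction in each. On $\Pb$, a slice is a $1$-Lipschitz function of its direction. An optimal assignment between the two lists of slices therefore gives a coupling of cost at most $CSW_1+4\varepsilon$. For measures with $n$ atoms this takes $O(Ln(d+\log n)+L^2n+L^3)$ operations. One singular value decomposition then gives $Q$, with no local search over rotations.

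\section{Discussion and conclusion}

Matching 1D slices gives a distance on point clouds and a quantitative surrogate for alignment at generic measures. It does not give a distance on all measures, and neither do slices of any fixed dimension. Failure in dimension $k$ requires a typical 1D marginal to be shared by a family of directions of dimension at least $k-1$.

The threshold $c+2$ is exact for mutual singularity. For the weaker property $\Sl_k(\mu)\neq\Sl_k(\nu)$, our bounds differ by a factor of about four, since the examples of Theorem \ref{th:lower} in dimension $4k+2$ have defect at most $4k$. In particular, we determine the order of $\kappa(d)$ but not its value. The constant $C_\mu$ comes from a compactness argument, and we have no explicit bound for it.

\section{Proofs of claims}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main} -- Rigidity of unlabeled slices}\label{pf:main}

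The case $k=d$ is immediate, so assume $k<d$. Write $c=c(\mu)$, $F=F_\mu$ and $F'=F_\nu$ as in \eqref{eq:F}. Take $J$ so large that $DF$ has maximal rank $d-c$ and that $F(x)=F'(y)$ implies $m_j^\mu(x)=m_j^\nu(y)$ for all $j$. The latter is possible by Hilbert's basis theorem. It suffices to find a matrix $T$ such that
\begin{equation}\label{eq:goal}
F\circ T=F' .
\end{equation}
Indeed, the first component shows that $T$ is orthogonal, and then $T^T\#\mu$ and $\nu$ have the same moments.

If the slice laws are not mutually singular, \eqref{eq:goal} can be solved on each plane of an open set of $k$-planes, with a map that depends on the plane. We extend these maps by differentiating with respect to the plane. The same device appears in the lifting theorems of Laudal and Strano for hyperplane sections of curves \cite{laudal,strano}. The main point is a division lemma, which rests on the irreducibility of certain polar varieties.

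\begin{memo}[Tools from algebraic geometry]\label{memo}
``General'' means in a nonempty Zariski open set. We use the following standard facts.
\begin{enumerate}[(i)]
\item Let $X\to Y$ be a dominant morphism of irreducible complex varieties, with $\C(Y)$ algebraically closed in $\C(X)$. Its general fiber is irreducible of dimension $\dim X-\dim Y$ \cite[II.6.3]{shaf}.
\item A general linear subspace of codimension $s$ meets an irreducible locally closed subset of projective space of dimension $n>s$ in an irreducible set of dimension $n-s$ \cite[Th\'eor\`eme 6.3]{jou}.
\item For a morphism of complex varieties, the set of points whose fiber is irreducible of a given dimension is constructible \cite[\S\S9.5, 9.7]{ega}.
\item A complex function on a dense Zariski open subset of $\C^d$ with constructible graph agrees with a rational function at general points.
\item If the projection of a real semialgebraic set to an algebraic manifold has positive measure, the projection has a smooth section over some nonempty open set \cite{bcr}.
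\end{enumerate}
\end{memo}

\paragraph{Polar varieties.} Extend $F$ to $\C^d$, and extend $\langle\cdot,\cdot\rangle$ bilinearly. Let $O\subset\C^d\setminus\{0\}$ be the Zariski open set where $DF$ has rank $d-c$. For $\xi\in\C^d$ put
\[
\Gamma_\xi=\{x\in O\mid \xi\in\im DF(x)^T\}.
\]
This is a cone, because the components of $F$ are homogeneous. Let $\Gr$ be the Grassmannian of real $k$-planes, and let $\Lambda_\C$ denote the complexification of $\Lambda\in\Gr$.

\begin{lemma}\label{le:irr}
There is a dense open semialgebraic set $\Omega\subset\Gr$ such that, for each $\Lambda\in\Omega$, the set $\Gamma_\xi\cap\Lambda_\C$ is irreducible of dimension $k-c\ge2$ for general $\xi$.
\end{lemma}

\begin{proof}
The set $\mathcal Y=\{(x,\xi)\mid x\in\Gamma_\xi\}$ is a vector bundle of rank $d-c$ over $O$, so it is smooth and irreducible. Since $\langle x,x\rangle$ is a component of $F$, the projection $(x,\xi)\mapsto\xi$ has the section $\xi\mapsto(\xi,\xi)$ over $O$. In particular it is dominant.

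Let $\tau\in\C(\mathcal Y)$ be algebraic over $\C(\xi)$. After multiplying $\tau$ by a nonzero polynomial in $\xi$, we may assume that its monic minimal polynomial has coefficients in $\C[\xi]$. Since $\mathcal Y$ is normal, $\tau$ is then a regular function. Its restriction to the section is a root of the minimal polynomial and lies in $\C(\xi)$. So this polynomial has degree one, and $\C(\xi)$ is algebraically closed in $\C(\mathcal Y)$. By Memo \ref{memo}(i), $\Gamma_\xi$ is irreducible of dimension $d-c$ for general $\xi$.

Its projectivization has dimension $d-c-1>d-k$. By (ii), a general complex $k$-plane meets $\Gamma_\xi$ in an irreducible cone of dimension $k-c$. The pairs formed by a vector $\xi$ and a plane with this property are thus Zariski dense, and by (iii) they contain a nonempty Zariski open set. Its projection to the complex Grassmannian is Zariski open. Let $\Omega$ be the set of real planes in this projection. It is dense in $\Gr$ because real planes are Zariski dense.
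\end{proof}

\begin{lemma}[Division by linear forms]\label{le:div}
Let $\Lambda\in\Omega$, and let $g:\Lambda\to\R^J$ be a polynomial map. All identities below are for $x\in\Lambda$.
\begin{enumerate}[(a)]
\item If $w\in\R^d$ and $DF(x)w=0$, then $w=0$.
\item Suppose that for every $\ell\in\Lambda^*$ there is $w_\ell\in\R^d$ with $\ell(x)g(x)=DF(x)w_\ell$. Then $g=0$.
\item Suppose that for every $\ell\in\Lambda^*$ there is a linear map $B_\ell:\Lambda\to\R^d$ with $\ell(x)g(x)=DF(x)B_\ell x$. Then $g(x)=DF(x)w$ for some $w\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identities extend to $\Lambda_\C$, which we identify with $\C^k$ through a basis $\ell_1,\dots,\ell_k$ of $\Lambda^*$. Let $\xi$ be general. For $x\in\Gamma_\xi\cap\Lambda_\C$, write $\xi=DF(x)^Ta$ with $a\in\C^J$.

(a) We get $\langle\xi,w\rangle=0$ for general $\xi$, so $w=0$.

(b) We get $(\langle\xi,w_{\ell_i}\rangle)_i=\langle a,g(x)\rangle\,x$. The left side does not depend on $x$, and $\Gamma_\xi\cap\Lambda_\C$ contains two independent vectors. So the left side vanishes for general $\xi$. Hence every $w_{\ell_i}$ is zero, and $g=0$.

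(c) Define the $k\times k$ matrix $S_\xi$ by $S_\xi y=(\langle\xi,B_{\ell_i}y\rangle)_i$. It is linear in $\xi$, and
\[
S_\xi x=\langle a,g(x)\rangle\,x .
\]
So $\Gamma_\xi\cap\Lambda_\C$ lies in the union of the eigenspaces of $S_\xi$. Being irreducible, it lies in exactly one of them. Let $t(\xi)$ be the corresponding eigenvalue. The graph of $t$ is constructible, so $t$ is rational by Memo \ref{memo}(iv). It is a root of $\det(tI-S_\xi)$, which is monic with coefficients in $\C[\xi]$, so it is a polynomial. The bound $|t(\xi)|\le\|S_\xi\|$ then forces $t(\xi)=\langle\xi,w\rangle$ for some $w\in\C^d$.

The map $(x,a)\mapsto DF(x)^Ta$ is dominant on $\Lambda_\C\times\C^J$. Hence $\langle a,g(x)\rangle=\langle a,DF(x)w\rangle$ for general $(x,a)$, and therefore for all $(x,a)$. Taking real parts concludes the proof.
\end{proof}

\paragraph{Moving the plane.} For a linear map $X$ with values in $\R^d$, write $\Lie_XF(x)=DF(x)Xx$. Define
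\begin{align*}
\mathfrak f(\Lambda)&=\{X:\Lambda\to\R^d\text{ linear}\mid \Lie_XF=0\text{ on }\Lambda\},\\
\mathfrak g(\Lambda)&=\{X\in\R^{d\times d}\mid \Lie_XF=0\text{ and }D(\Lie_XF)=0\text{ on }\Lambda\}.
\end{align*}
These are kernels of linear maps that depend algebraically on $\Lambda$. After removing a proper algebraic subset from $\Omega$, both have constant dimension and form smooth vector bundles over $\Omega$.

Given $E\in\Gr$, $\ell\in E^*$ and $v\in\R^d$, consider the curve of planes $E_s=\{x+s\ell(x)v\mid x\in E\}$. A dot denotes the derivative at $s=0$ along such a curve. The velocities of these curves span the tangent space of $\Gr$ at $E$.

Consider a smooth family $(T_E,H_E)$, indexed by an open subset of $\Gr$, where $T_E\in\R^{d\times d}$ and $H_E:\R^d\to\R^J$ is a polynomial map of degree at most $J$. We call it \emph{admissible} if $T_EE\in\Omega$, if $H_E=0$ on $E$, and if for all $E,\ell,v$ there is a matrix $B$ such that
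\begin{equation}\label{eq:adm}
\dot H(x)=DF(T_Ex)Bx\qquad(x\in\R^d).
\end{equation}
In particular $T_E$ is injective on $E$. There are two examples, under the first two conditions. One is $H_E=F\circ T_E-F'$, with $B=\dot T$. The other is $T_E=I$ and $H_E=\Lie_{X_E}F$, with $B=\dot X$.

\begin{lemma}\label{le:move}
\begin{enumerate}[(a)]
\item For every admissible family there are matrices $K_E$, smooth in $E$ and vanishing on $E$, such that $DH_E(x)=DF(T_Ex)K_E$ for $x\in E$.
\item For $\Lambda\in\Omega$, every element of $\mathfrak f(\Lambda)$ extends to an element of $\mathfrak g(\Lambda)$.
\item If an admissible family satisfies $DH_E=0$ on $E$ for all $E$, then every $B$ in \eqref{eq:adm} has the form $XT_E$ with $X\in\mathfrak g(T_EE)$.
\item For $\Lambda\in\Omega$ and $X\in\mathfrak g(\Lambda)$, we have $\Lie_XF=0$ on all of $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $E$, and we apply Lemma \ref{le:div} on $TE$ through the isomorphism $T|_E$.

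(a) Differentiating $H_{E_s}(x+s\ell(x)v)=0$ gives
\begin{equation}\label{eq:first}
\ell(x)\,\partial_vH(x)=-DF(Tx)Bx\qquad(x\in E).
\end{equation}
Fix $v$ and let $\ell$ vary. By Lemma \ref{le:div}(c), $\partial_vH(x)=DF(Tx)w$ on $E$ for some $w$. By Lemma \ref{le:div}(a), this linear system for $w$ is injective. So $w=Kv$ is linear in $v$ and smooth in $E$. It vanishes for $v\in E$, since then $\partial_vH=0$ on $E$.

(b) Extend the given element to a smooth local section $X_\Lambda$ of $\mathfrak f$, and set $X_\Lambda=0$ on $\Lambda^\perp$. The family $(I,\Lie_{X_\Lambda}F)$ is admissible. Let $K$ be given by (a). Since $K$ vanishes on $\Lambda$, we have $\Lie_KF(x)=0$ and $D(\Lie_KF)(x)=DF(x)K$ for $x\in\Lambda$. Thus $X-K$ belongs to $\mathfrak g(\Lambda)$, and it agrees with $X$ on $\Lambda$.

(c) The left side of \eqref{eq:first} now vanishes, so $B(T|_E)^{-1}\in\mathfrak f(TE)$. By (b), $B=XT+M$ with $X\in\mathfrak g(TE)$ and $M|_E=0$. Then
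\[
\dot H(x)=(\Lie_XF)(Tx)+DF(Tx)Mx,
\]
so $\partial_u\dot H(x)=DF(Tx)Mu$ for $x\in E$ and $u\in\R^d$. Differentiating $(\partial_uH_{E_s})(x+s\ell(x)v)=0$ now gives
\[
\ell(x)\,\partial_v\partial_uH(x)=-DF(Tx)Mu\qquad(x\in E).
\]
Fix $u,v$ and let $\ell$ vary. Lemma \ref{le:div}(b) gives $\partial_v\partial_uH=0$ on $E$. Lemma \ref{le:div}(a) then gives $Mu=0$. Hence $M=0$.

(d) Let $X_\Lambda$ be a smooth local section of $\mathfrak g$. Applying (c) to $(I,\Lie_{X_\Lambda}F)$ shows that $\dot X\in\mathfrak g(\Lambda)$. The sections of $\mathfrak g$ are thus closed under differentiation, so the subspace $\mathfrak g(\Lambda)\subset\R^{d\times d}$ is locally constant. For $X\in\mathfrak g(\Lambda)$, the polynomial map $\Lie_XF$ then vanishes on all planes near $\Lambda$. Their union has nonempty interior, so $\Lie_XF=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose that $\Sl_k(\mu)$ and $\Sl_k(\nu)$ are not mutually singular. The $\sigma$-compact set $\{P_U\#\mu\mid\im U\in\Omega\}$ has full measure for $\Sl_k(\mu)$, so it has positive measure for $\Sl_k(\nu)$. If $P_U\#\mu=P_V\#\nu$, then $F\circ(UV^T)=F'$ on $\im V$. Therefore the semialgebraic set
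\[
\{(E,T)\in\Gr\times\R^{d\times d}\mid TE\in\Omega,\ F\circ T=F'\text{ on }E\}
\]
projects onto a subset of $\Gr$ of positive measure. By Memo \ref{memo}(v), it has a smooth section $E\mapsto T_E$ over a connected open set $\mathcal U$. With $H_E=F\circ T_E-F'$, this is an admissible family.

Replace $T_E$ by $T_E-K_E$, where $K_E$ is given by Lemma \ref{le:move}(a). This leaves $T_E|_E$ unchanged. The new family is admissible, and it satisfies $DH_E=0$ on $E$. By parts (c) and (d) of the lemma, $\dot T=XT_E$ with $\Lie_XF=0$. Hence $\dot H=(\Lie_XF)\circ T_E=0$, and $H_E$ does not depend on $E\in\mathcal U$. This polynomial map vanishes on every plane of $\mathcal U$, so it is zero. This is \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition \ref{pr:tails} -- Tails and uniform stability}\label{pf:tails}

It suffices to treat $k=d-1$. We use a sign-twisted cycle, a standard example in the theory of projective equivalence of frames \cite{cwal}. Let $(v_i^+)$ and $(v_i^-)$ be two bases of unit vectors with
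\[
\langle v_i^\pm,v_{i+1}^\pm\rangle=\tfrac13\quad(i<d),\qquad\langle v_d^\pm,v_1^\pm\rangle=\pm\tfrac13,
\]
all other pairs within a basis being orthogonal. They exist because both Gram matrices are strictly diagonally dominant.

For every proper subset $I$ of $\{1,\dots,d\}$, the families $(v_i^+)_{i\in I}$ and $(v_i^-)_{i\in I}$ are congruent after some changes of sign. The full families are not congruent after any changes of sign and reordering, since the product of the inner products around the cycle is invariant. By compactness there is $\eta>0$ such that every linear hyperplane is at distance greater than $\eta$ from some $v_i^+$ and from some $v_j^-$.

For a radial density $\rho$ and $\tau>0$, let $\mu_I^\pm$ be the probability measure with density proportional to
\[
\rho(x)\Big(1+\frac1d\sum_{i\in I}\cos\langle\tau v_i^\pm,x\rangle\Big).
\]
Write $\mu^\pm$ when $I=\{1,\dots,d\}$. For proper $I$, the measures $\mu_I^+$ and $\mu_I^-$ are isomorphic. Hence
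\begin{equation}\label{eq:ie}
\Sl_k(\mu^+)-\Sl_k(\mu^-)=\sum_I(-1)^{d-|I|}\Sl_k(\mu_I^+)-\sum_I(-1)^{d-|I|}\Sl_k(\mu_I^-).
\end{equation}

(i) Take $\tau=1$. Let $\rho$ be a Schwartz density whose Fourier transform is supported in the ball of radius $\eta$, for instance the normalized square of the Fourier transform of a small radial bump. For each $U$, some $v_i^+$ is at distance greater than $\eta$ from $\im U$. Adding $i$ to $I$ does not change the Fourier transform of $\mu_I^+$ on $\im U$, so it does not change $P_U\#\mu_I^+$. The first sum in \eqref{eq:ie} therefore cancels in pairs for each $U$, and so does the second. An isomorphism would map $\{\pm v_i^+\}$ onto $\{\pm v_i^-\}$, which is impossible.

(ii) Let $\rho$ be smooth and supported in the unit ball, and let $\tau\to\infty$. Choose $i$ as above and integrate by parts along $(\im U)^\perp$. For every $r$, adding $i$ to $I$ changes the slice by $O(\tau^{-r})$ in total variation, uniformly in $U$. Testing \eqref{eq:ie} against $1$-Lipschitz functions gives $CSW_k(\mu^+,\mu^-)=O(\tau^{-r})$.

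On the other hand, by compactness there is $\eta'>0$ such that, for every $Q\in\mathcal O(d)$, some $v_i^+$ is at distance at least $\eta'$ from all the $\pm Qv_j^-$. The $\tau$-Lipschitz function $\cos\langle\tau v_i^+,\cdot\rangle$ has mean $1/(2d)+o(1)$ under $\mu^+$ and mean $o(1)$ under $Q\#\mu^-$, uniformly in $Q$. So $\min_QW_1(\mu^+,Q\#\mu^-)\ge1/(4d\tau)$ for large $\tau$. \qed

\subsection{Proof of Theorem \ref{th:lines} -- The relaxation loses a constant factor}\label{pf:lines}

\paragraph{Regular measures are generic.} For a given $N$, regularity means that some maximal minor does not vanish, and these minors are polynomials in the coefficients of $m_2,\dots,m_N$. So regularity is an open condition. We first show that for large $N$ the minors are not all identically zero.

Choose linear forms $\ell_1,\dots,\ell_{2d-1}$, any $d$ of which are independent. Consider the formal choice $m_{2i}=\ell_i^{2i}$ and $m_{2i+1}=\ell_i^{2i+1}$. The algebra $\mathcal A$ that they generate contains $\ell_i^j$ for all $i$ and all $j\ge j_0$, for some $j_0$. If $|I|=d$, the forms $(\ell_i)_{i\in I}$ are coordinates, so $\mathcal A$ contains every polynomial multiple of $\prod_{i\in I}\ell_i^{j_0}$. These products have no common zero in $\C^d\setminus\{0\}$, because at most $d-1$ of the $\ell_i$ vanish at a nonzero point. By the Nullstellensatz, $\mathcal A$ contains all forms of large degree. Fix such an odd degree $N\ge4d$.

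The moment vectors $(m_2^\mu,\dots,m_N^\mu)$ of measures $\mu\in\Pb$ contain an open set. To see this, perturb the uniform density by small polynomials of degree at most $N$ that are orthogonal to the affine functions. Hence some minor is nonzero at some $\mu_1\in\Pb$. For any $\mu$, the measure $(1-t)\mu+t\mu_1$ is then regular for all but finitely many $t\in[0,1]$. This proves density.

\paragraph{Approximate roots are almost linear.} Let $\Hs_j$ be the space of restrictions to $\mathbb S^{d-1}$ of forms of degree $j$, with the norm of $L^1(\lambda)$. For odd $N$ we have $\Hs_1\subset\Hs_N\subset\Hs_{N^2}$.

\begin{lemma}\label{le:root}
For odd $N\ge3$ there is $C$ such that $\|p\|^{N-1}\operatorname{dist}(p,\Hs_1)\le C\operatorname{dist}(p^N,\Hs_N)$ for all $p\in\Hs_N$.
\end{lemma}

\begin{proof}
The polynomial $\|x\|^2$ is prime in $\R[x_1,\dots,x_d]$. Let $p,h$ be forms of degree $N$, and let $\ell\ne0$ be linear. If $p^N\in\Hs_N$, then $\|x\|^{N^2-N}$ divides $p^N$. So $\|x\|^{N-1}$ divides $p$, which means $p\in\Hs_1$. In the same way, $\ell^{N-1}h\in\Hs_N$ implies $h\in\Hs_1$.

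Suppose that the lemma fails. Then there are $p_n=\ell_n+\varepsilon_nh_n$ of norm one with $\operatorname{dist}(p_n^N,\Hs_N)=o(\varepsilon_n)$, where $\ell_n\in\Hs_1$, $\varepsilon_n>0$, and $h_n$ is a unit vector in a fixed complement of $\Hs_1$. Pass to a subsequence along which all these quantities converge. By the first fact, the limit of $p_n$ is a nonzero $\ell\in\Hs_1$. So $\varepsilon_n\to0$ and $\ell_n\to\ell$. Now
\[
p_n^N=\ell_n^N+N\varepsilon_n\ell_n^{N-1}h_n+O(\varepsilon_n^2),\qquad \ell_n^N\in\Hs_N .
\]
The limit $h$ of $h_n$ thus satisfies $\ell^{N-1}h\in\Hs_N$. By the second fact $h\in\Hs_1$, a contradiction.
\end{proof}

\paragraph{The estimate.} Let $\delta$ be the cost of $\pi$. All constants below depend only on $\mu$. Since $SW_1\le2$, we may assume that $\delta$ is small.

By regularity, the forms $\|\theta\|^{N-1}\theta_i$ and $\theta_i^N$ are linear combinations of degree $N$ products of the $m_j^\mu(\theta)$. Let $p_i,q_i\in\Hs_N$ be the same combinations with $\nu$ in place of $\mu$. They are bounded uniformly in $\nu$. The $j$-th moment is $j$-Lipschitz for $W_1$ on measures supported in $[-1,1]$, so
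\[
\int\big(|\theta_i-p_i(\phi)|+|\theta_i^N-q_i(\phi)|\big)\,\mathrm d\pi(\theta,\phi)\le C\delta .
\]
It follows that $\|p_i^N-q_i\|\le C\delta$ and $\|p_i\|\ge\int|\theta_i|\,\mathrm d\lambda-C\delta$. By Lemma \ref{le:root}, each $p_i$ is within $C\delta$ of a linear form. There is thus a matrix $A$ with $\|A\|\le C$ and
\[
\int\|\theta-A\phi\|\,\mathrm d\pi(\theta,\phi)\le C\delta .
\]

Both marginals of $\pi$ have covariance $I/d$. Hence $AA^T=I+O(\delta)$, and the matrix $M=d\int\theta\phi^T\mathrm d\pi$ equals $A+O(\delta)$. The singular values of $M$ are therefore $1+O(\delta)$, and $Q=A+O(\delta)$. Finally,
\[
SW_1(\mu,Q\#\nu)\le\int\big(\|Q\phi-\theta\|+W_1(P_\theta\#\mu,P_\phi\#\nu)\big)\,\mathrm d\pi(\theta,\phi)\le C\delta ,
\]
which proves the theorem. \qed

\end{document}
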